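# Optimal absolute approximation factors for bin packing of ordered objects with a monotone fit test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bin packing where the objects are given in a fixed number of sorted lists and a black-box test decides which sets fit into a bin. We assume only that single objects fit, and that a set still fits after an object is removed or replaced by a later object of its list. Counting a test as one step, we give a deterministic polynomial time algorithm with absolute approximation factor 2. If the test satisfies a weak convexity condition with a fixed constant, the factor becomes $\frac32$, and $(1+\varepsilon)\,\mathrm{opt}+1$ bins suffice for every fixed $\varepsilon>0$. Without any complexity assumption, neither 2 nor $\frac32$ can be improved with polynomially many tests. For general tests not even $2\,\mathrm{opt}-1$ bins can be guaranteed.

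*Keywords:* Bin packing; Approximation algorithm; Ordered replacement; Loop invariant; Query complexity

## 1. Introduction

In classical bin packing, a set of objects fits into a bin if its total weight does not exceed a capacity. Applications often have a more complicated rule. There may be many resources, the capacity may depend on the number of objects, or the sizes may be random and only the probability of an overflow is bounded. Such rules usually share one property: a lighter object can always take the place of a heavier one.

An algorithm has *absolute approximation factor* $r$ if it never uses more than $r\cdot\mathrm{opt}$ bins, where opt is the least possible number. For the classical problem, Berghammer and Reuter [2] developed a linear time program with factor $\frac32$, which is best possible unless $P=NP$. After separating small from large objects, their program consults the weights only in guards that ask whether a set fits. Its proof, however, adds up weights. This raises the question of which factor is possible if the guard is an arbitrary monotone test and there are no weights to add.

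The set systems defined by such tests were studied by Eisenbrand, Kakimura, Rothvoß and Sanità [6] as *set covering with ordered replacement*. They bound the additive integrality gap of the covering linear program polylogarithmically, which gives an algorithm whenever that program can be solved. For totally ordered objects they show that the multiplicative gap is $\Theta(\log\log n)$, obtain the factor 2 in quasi-polynomial time, and rule out an asymptotic approximation scheme unless $P=NP$. Asymptotic schemes are known for particular tests, such as the classical one [7] and ordered vector packing in fixed dimension [3].

In this paper we answer the question for $n$ objects that are given in a fixed number of sorted lists, counting a test as one step. We prove the following.

- For every monotone test, $2\,\mathrm{opt}$ bins can be achieved in deterministic polynomial time. Guaranteeing $2\,\mathrm{opt}-1$ bins takes $n^{\Omega(\log n/\log\log n)}$ tests, even for one list and with randomization.
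- For every monotone test and fixed $\varepsilon>0$, polynomial time and $n^{O(1/\varepsilon)}$ tests suffice for $(1+\varepsilon)\,\mathrm{opt}+O(\log n)$ bins. For this guarantee $n^{\Omega(1/\varepsilon)}$ tests are necessary.
- For monotone tests that are *$\gamma$-mixing* for a fixed $\gamma$ (see Section 2), the factor $\frac32$ can be achieved in polynomial time, and so can $(1+\varepsilon)\,\mathrm{opt}+1$ bins for fixed $\varepsilon$. Already for $\gamma=4$, a factor below $\frac32$ takes $2^{\Omega(\sqrt n)}$ tests.

Like the program of [2], our algorithm builds two partial solutions. The first has at most opt bins and contains all objects except every $k$th of each list. The second contains the rest. To obtain the first one, we describe a bin by $d=O(\log n)$ rounded counters and search for opt descriptions with a prescribed sum. The difficulty is that all $d$ sums must be nearly correct, while polynomial time allows only a constant number of bits per counter on average. We resolve it by a table whose precision adapts to the rounding errors, although these errors are not part of its index.

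We proceed as follows. Section 2 specifies the problem and gives examples. Section 3 reduces it to the selection of vectors, and Section 4 implements this selection and verifies it by a loop invariant. Section 5 contains the final algorithm and its bounds, Section 6 the lower bounds, and Section 7 some remarks.

## 2. The problem specification

An instance consists of a set $U$ of $n\ge2$ objects, a given partition of $U$ into at most $q$ lists, and a predicate *fits* on the subsets of $U$. One should think of each list as sorted from heavy to light. The position $\mathrm{rk}(u)\in\{1,2,\dots\}$ of $u$ in its list is its *rank*. A *solution* for $X\subseteq U$ is a partition of $X$ into sets that fit, called bins. The least number of bins is $\mathrm{opt}(X)$, and $\mathrm{opt}=\mathrm{opt}(U)$.

The *profile* of $B\subseteq U$ is the function

$$B[u]=|\{u'\in B: u' \text{ is in the list of } u,\ \mathrm{rk}(u')\le \mathrm{rk}(u)\}|.$$

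Thus $U[u]=\mathrm{rk}(u)$. A function on $U$ is the profile of a set if and only if along each list, starting from 0 before the first object, it grows by 0 or 1 per step. We write $B\preceq A$ if $B[u]\le A[u]$ for all $u$. The precondition of our algorithm is

$$\forall u\in U:\ \mathit{fits}(\{u\}),\qquad \forall A,B\subseteq U:\ \mathit{fits}(A)\wedge B\preceq A\implies \mathit{fits}(B). \tag{1}$$

A test satisfying (1) is called *monotone*. The postcondition is that the result $P$ is a solution for $U$ with $|P|\le 2\,\mathrm{opt}$. We will strengthen it in Section 5.

The second part of (1) says exactly that a set still fits after an object is removed, or replaced by a later object of its list that is not yet in the set. Indeed, neither operation increases the profile. Conversely, if $B\preceq A$, then in each list the $i$th object of $B$ does not precede the $i$th object of $A$. So $B$ arises from $A$ by removing the surplus objects at the end and replacing the others from last to first. In particular, (1) is inherited by every subset of $U$ with its induced lists.

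For an integer $\gamma\ge2$, we call a monotone test *$\gamma$-mixing* if for all $A,B,S\subseteq U$

$$\mathit{fits}(A)\wedge \mathit{fits}(B)\wedge\bigl(\forall u:\ \gamma S[u]\le A[u]+B[u]\bigr)\implies \mathit{fits}(S). \tag{2}$$

A conjunction of $\gamma$-mixing tests is again $\gamma$-mixing. In the following examples single objects are assumed to fit, and a *weight* is a function $w\ge0$ that is non-increasing along each list. By summation by parts, $w(B)=\sum_{u\in B}w(u)$ is a linear function of the profile of $B$ with non-negative coefficients.

*Many resources.* Any number of constraints $w_i(B)\le c_i$ with weights $w_i$ define a 2-mixing test. This includes classical bin packing and ordered vector packing in unbounded dimension.

*Roughly additive tests.* Let a monotone test, a weight $w$ and $C\ge1$ satisfy $w(B)\le1\Rightarrow \mathit{fits}(B)\Rightarrow w(B)\le C$. Then the test is $\lceil 2C\rceil$-mixing. For instance, the schedulability test $w(B)\le |B|(2^{1/|B|}-1)$ of [10] is 3-mixing, since its right-hand side decreases from 1 to $\ln 2$.

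*Random sizes.* Let the sizes $X_u\ge0$ be independent and stochastically non-increasing along each list. Let $B$ fit if $\Pr[\sum_{u\in B}X_u>1]\le p$, where $0<p\le\frac12$. This test is monotone. Put $w(u)=\mathbb E[\min(X_u,1)]/p$. The sum $\sum_{u\in B}\min(X_u,1)$ has mean $\mu=p\,w(B)$ and variance at most $\mu$. By Markov's inequality, $B$ fits if $w(B)\le1$. If $\mu\ge4$, Chebyshev's inequality shows that the sum is at most 1 with probability at most $\mu/(\mu-1)^2<\frac12$, so $B$ does not fit. Hence the test is $\lceil 8/p\rceil$-mixing.

## 3. An algorithm for feasible solutions

We first show that it is enough to find fitting sets whose profiles have a large sum. They need not be disjoint.

**Theorem 3.1.** *Let $X\subseteq U$, and let $S_1,\dots,S_m$ be fitting sets with $\sum_j S_j[u]\ge X[u]$ for all $u$. Then $X$ can be split in polynomial time into possibly empty sets $B_j\preceq S_j$. In particular, $\mathrm{opt}(X)\le m$.*

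**Proof.** Treat each list separately. Let $x_1,x_2,\dots$ be its objects in $X$, and let $s_1,s_2,\dots$ be its objects in $S_1,\dots,S_m$, taken with multiplicity. Order both sequences by rank. The assumption for $u=x_i$ shows that $s_i$ exists and $\mathrm{rk}(s_i)\le \mathrm{rk}(x_i)$. Put $x_i$ into $B_j$ if $s_i$ was contributed by $S_j$. Then $B_j\preceq S_j$, and $B_j$ fits by (1). □

We denote the solution formed by the non-empty $B_j$ by Distribute$(X;S_1,\dots,S_m)$.

Next we restrict the sets that have to be tested. Rounding prefix counts is in the spirit of [6,7], and the counting of monotone sequences below is familiar from minimum-norm optimization [4,5].

Let $k\ge2$ be an integer and $\delta=1/(4k)$. Define $I=\{i_1,i_2,\dots\}$ by $i_1=1$ and $i_{s+1}=\lfloor(1+\delta)i_s\rfloor+1$. For an integer $i\ge0$, let $\rho(i)$ be the largest member of $I\cup\{0\}$ not exceeding $i$. Then

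$$(1-\delta)\,i\le\rho(i)\le i. \tag{3}$$

Objects with rank in $I$ are called *checkpoints*. Their number is $d=O(qk\log n)$.

Let $g$ map the checkpoints to $I\cup\{0\}$ such that $g(u)\le \mathrm{rk}(u)$ and $g$ is non-decreasing along each list. The *skeleton* $S_g$ is the set with profile

$$S_g[u']=\max\Bigl\{0,\ \max_u\bigl(g(u)-\max\{0,\mathrm{rk}(u)-\mathrm{rk}(u')\}\bigr)\Bigr\},$$

where $u$ ranges over the checkpoints in the list of $u'$. This is a profile, because each term grows by 0 or 1 per step and is at most 0 at rank 0.

**Theorem 3.2.** *There are at most $4^d$ such functions $g$. For every $A\subseteq U$ there is a skeleton $S\preceq A$ with $S[u]\ge(1-\delta)A[u]$ for all checkpoints $u$.*

**Proof.** On a list with $e$ checkpoints, $g$ is a non-decreasing sequence of length $e$ over $e+1$ values. There are $\binom{2e}{e}\le4^e$ such sequences.

Given $A$, take $g(u)=\rho(A[u])$. For $u,u'$ in the same list we have $A[u']\ge A[u]-\max\{0,\mathrm{rk}(u)-\mathrm{rk}(u')\}$, whence $S_g\preceq A$. At a checkpoint, $S_g[u]\ge g(u)\ge(1-\delta)A[u]$ by (3). □

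To each fitting skeleton $S$ we assign the vector in $[0,1]^d$ with the entries $S[u]/\mathrm{rk}(u)$, one for each checkpoint $u$. For the moment we assume a procedure Select$(V,m,\delta)$ for finite sets $V\subseteq[0,1]^d$ with the following specification. Inequalities between vectors and numbers are meant coordinatewise. The procedure either fails or returns $v_1,\dots,v_m\in V$, repetitions allowed, with

$$1-3\delta\le v_1+\dots+v_m\le 1+2\delta. \tag{4}$$

It does not fail if there are $v_1^*,\dots,v_m^*\in V$ with

$$1-\delta\le v_1^*+\dots+v_m^*\le1. \tag{5}$$

With this procedure we obtain the following program.

```
Cover(U,k)
  δ := 1/(4k); test all skeletons;
  V := the set of vectors of the fitting skeletons;
  m := 1;
  while Select(V,m,δ) fails do m := m + 1 od;
  return fitting skeletons S_1,...,S_m having the selected vectors
```

**Theorem 3.3.** *Cover$(U,k)$ terminates with $m\le\mathrm{opt}$ and $\sum_j S_j[u]\ge(1-1/k)\,\mathrm{rk}(u)$ for all $u\in U$.*

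**Proof.** The profiles of the bins of an optimal solution add up to rk. The skeletons that Theorem 3.2 assigns to these bins fit by (1), and their vectors satisfy (5). Hence the loop stops with $m\le\mathrm{opt}$.

For $u\in U$, let $u'$ be the checkpoint of rank $\rho(\mathrm{rk}(u))$ in the list of $u$. By (4) and (3),

$$\sum_jS_j[u]\ge\sum_jS_j[u']\ge(1-3\delta)(1-\delta)\,\mathrm{rk}(u)\ge(1-4\delta)\,\mathrm{rk}(u).\qquad\square$$

## 4. Refinement to a polynomial time algorithm

We now implement Select. Throughout this section, $V$ is a non-empty finite set of rational vectors in $[0,1]^d$, the number $1/\delta\ge2$ is an integer, and $|v|$ is the sum of the entries of a non-negative vector $v$.

Like Lampis [8], we use dynamic programming with randomly rounded sums. His technique gives polylogarithmically many values per counter, which for $d=\Theta(\log n)$ does not yield a table of polynomial size. We therefore let each coordinate have its own precision and bound only the total. Randomness serves only to define averages, and the program will be deterministic.

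For $\ell=0,1,\dots$ put $\theta_\ell=\delta/2^{\ell+2}$ and $h_\ell=\theta_\ell^2$. A *state* is a pair $(y,j)$, where $j\in\mathbb N^d$ and each $y_i$ is a non-negative integer multiple of $h_{j_i}$. Since $h_\ell=4h_{\ell+1}$, a state remains a state if $j$ is increased.

To add $v\in V$ in state $(y,j)$, we round each $y_i+v_i$ independently to one of the two neighbouring multiples of $h_{j_i}$, preserving its expectation. The at most $2^d$ results $y'$ of positive probability are the *outcomes*. The error $e=y'-y-v$ satisfies

$$|e_i|<h_{j_i},\qquad \mathbb E[e_i]=0,\qquad \mathbb E[e_i^2]\le h_{j_i}v_i. \tag{6}$$

For the last bound, let $f$ be the remainder of $v_i$ modulo $h_{j_i}$. Then $f\le v_i$ and $\mathbb E[e_i^2]=f(h_{j_i}-f)$.

For $0\le t\le m$ we define $F_t(y,j)\in[0,\infty]$ by the first applicable rule:

1. If $|j|>4d$, then $F_t(y,j)=0$.
2. If some $y_i>1+\delta$, then $F_t(y,j)=\infty$.
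3. If $t=m$, then $F_t(y,j)=0$ if $y\ge1-2\delta$, and $F_t(y,j)=\infty$ otherwise.
4. Otherwise, with the expectation taken over the outcomes of adding $v$,

$$F_t(y,j)=\min_{v\in V}\ \mathbb E\Bigl[\ \min_{a\in\{0,1\}^d}\Bigl(|a|+\max_{b\in\{0,1\}^d}F_{t+1}(y',\,j+a+b)\Bigr)\Bigr]. \tag{7}$$

One may read $F$ as the value of a game. A player chooses the vectors and pays for the refinements $a$. An opponent may impose further refinements $b$, but the game stops once the total exceeds $4d$.

Only states that reach rules 3 and 4 need to be stored. There are at most $\binom{5d}{d}\le2^{5d}$ vectors $j$. For each of them there are at most $\prod_i(2/h_{j_i})\le(32/\delta^2)^d\,4^{4d}$ vectors $y$. Evaluating (7) takes at most $8^d|V|$ look-ups. If $D$ is a common denominator of the entries of $V$, all rounding probabilities of single coordinates are multiples of $1/D$, since $1/h_\ell$ is an integer. So the finite entries of $F$ are multiples of $D^{-dm}$ and at most $dm$. Hence the table can be computed exactly in time $(1/\delta)^{O(d)}$ times a polynomial in $m$ and the encoding length of $V$.

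A state does not tell how far $y$ is from the true sum. To reason about this distance we introduce auxiliary vectors $x,z,\ell$, which are initially 0. They are updated by the following procedure, which also produces a *signal* $s\in\{0,1\}^d$.

```
Monitor(v,e)
  x := x + v; z := z + e;
  for i := 1 to d do
    if |z_i| ≥ θ_{ℓ_i} then z_i := 0; ℓ_i := ℓ_i + 1; s_i := 1
                       else s_i := 0 fi od
```

The *potential* is $\Phi=\sum_i(z_i/\theta_{\ell_i})^2$. A *run* starts in state $(0,0)$. Each of its steps chooses some $v\in V$ and an outcome $y'$, calls Monitor with $v$ and the error $e$, replaces $y$ by $y'$, and increases $j$ by an integer vector that is at least $s$.

**Theorem 4.1.** *After any number of steps of a run, $|y_i-x_i|\le\delta$ for all $i$. If the next step uses $v$, its signal $s$ and the new potential $\Phi'$ satisfy*

$$\mathbb E\bigl[\,|s|+\Phi'\,\bigr]\le\Phi+|v|. \tag{8}$$

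**Proof.** As $\ell$ grows by $s$, we have $\ell\le j$ between steps. Hence $h_{j_i}\le\theta_{\ell_i}^2\le\theta_{\ell_i}$.

The difference $y_i-x_i$ is the sum of all errors $e_i$ so far. It therefore equals the current $z_i$ plus the values that $z_i$ had when it was reset. Between steps $|z_i|<\theta_{\ell_i}$, so at a reset $|z_i|<2\theta_{\ell_i}$ by (6). Each value of $\ell_i$ contributes one term, which gives $|y_i-x_i|\le2(\theta_0+\theta_1+\cdots)=\delta$.

In both branches of the conditional, coordinate $i$ contributes at most $(z_i+e_i)^2/\theta_{\ell_i}^2$ to $|s|+\Phi'$, where $z_i$ and $\ell_i$ are the old values. By (6), the expectation of this term is at most $(z_i/\theta_{\ell_i})^2+v_i$. Summation gives (8). □

In the first application of this theorem, the player refines according to the signal.

**Theorem 4.2.** *If there are vectors satisfying (5), then $F_0(0,0)\le d$.*

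**Proof.** Consider all runs that use $v_1^*,\dots,v_m^*$ in this order and increase $j$ in each step by $s+b$, with arbitrary $b\in\{0,1\}^d$. We show by downward induction on $t$ that after $t$ steps

$$F_t(y,j)\le\Phi+d-|x|.$$

By (5) we have $x\le1$, so the right-hand side is non-negative. This settles rule 1. Theorem 4.1 gives $y\le1+\delta$, so rule 2 does not apply. For $t=m$ it also gives $y\ge1-2\delta$, which settles rule 3.

For rule 4, choose $v=v_{t+1}^*$ and $a=s$ in (7). The induction hypothesis and (8) yield

$$F_t(y,j)\le\mathbb E\bigl[\,|s|+\Phi'\,\bigr]+d-|x|-|v|\le\Phi+d-|x|.$$

The case $t=0$ is the claim. □

In the second application, the signal is used as the move of the opponent. The outcome is chosen by the method of conditional expectations (cf. [11]).

```
Select(V,m,δ)
  compute the table F;
  if F_0(0,0) > d then fail fi;
  t := 0; y := 0; j := 0; x := 0; z := 0; ℓ := 0;
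  while t < m do
    let v attain the outer minimum of (7) for F_t(y,j);
    for each outcome y' of adding v do
      let a(y') attain the inner minimum of (7);
      let s(y') and Φ(y') be the signal and the potential
        that Monitor(v, y' - y - v) would produce;
      G(y') := |a(y')| + |s(y')| + Φ(y') + F_{t+1}(y', j + a(y') + s(y'))
    od;
    choose y' with least G(y');
    Monitor(v, y' - y - v);
    j := j + a(y') + s(y'); y := y'; t := t + 1; v_t := v
  od;
  return v_1,...,v_m
```

The iterations of the while-loop form a run, so Theorem 4.1 applies. As loop invariant we use

$$F_t(y,j)+|j|+\Phi\le d+|x|\quad\wedge\quad|j|\le4d. \tag{9}$$

**Theorem 4.3.** *If Select does not fail, its initialization establishes (9) and the body of its while-loop maintains (9).*

**Proof.** Initially, (9) just says $F_0(0,0)\le d$.

Now assume (9) and $t<m$. Then $F_t(y,j)$ is finite and rule 1 does not apply. Hence $y\le1+\delta$, and $F_t(y,j)$ is given by (7). Theorem 4.1 shows $x\le1+2\delta\le2$, so $|x+v|\le3d$.

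Since $s(y')$ is one of the vectors $b$ in (7), we obtain from (7) and (8) that

$$\mathbb E[G(y')]\le F_t(y,j)+\Phi+|v|.$$

The chosen outcome satisfies the same bound. Denoting the new values by primes, we get

$$F_{t+1}(y',j')+|j'|+\Phi'=|j|+G(y')\le d+|x|+|v|=d+|x'|.$$

This is the first part of (9). The right-hand side is at most $4d$, and $F$ and $\Phi'$ are non-negative. Hence $|j'|\le4d$. □

After the loop, (9) and rules 2 and 3 give $1-2\delta\le y\le1+\delta$. By Theorem 4.1, the sum $x=v_1+\dots+v_m$ satisfies (4). Together with Theorem 4.2, this proves that Select meets its specification. Its running time obeys the bound stated for the table.

Substituting $\delta=1/(4k)$, $d=O(qk\log n)$ and $m\le n$, we find that Cover$(U,k)$ uses $n^{O(qk)}$ tests and $n^{O(qk\log k)}$ time.

## 5. The final version of the algorithm

For $k=2$, two copies of the result of Cover satisfy the assumption of Theorem 3.1 for the whole instance. This gives the first of the following programs, in which $X$ carries the induced lists. The second program is our final algorithm.

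```
Double(X)
  if X = ∅ then return ∅ fi;
  if fits(X) then return {X} fi;
  S_1,...,S_m := Cover(X,2);
  return Distribute(X; S_1,...,S_m,S_1,...,S_m)

MonotonePacking(U,k)
  R := {u ∈ U : k divides rk(u)};
  P_0 := Double(U);
  P_1 := Distribute(U \ R; Cover(U,k));
  P_2 := Double(R);
  if |P_0| ≤ |P_1| + |P_2| then P := P_0 else P := P_1 ∪ P_2 fi;
  return P
```

We have $(U\setminus R)[u]=\lceil(1-1/k)\,\mathrm{rk}(u)\rceil$. As profiles are integral, Theorem 3.3 justifies the call of Distribute for $P_1$. Hence $P$ is a solution for $U$, and

$$|P_0|\le2\,\mathrm{opt},\qquad |P_1|\le\mathrm{opt},\qquad |P_2|\le2\,\mathrm{opt}(R). \tag{10}$$

It remains to estimate $\mathrm{opt}(R)$. In the next two proofs, $A_1,\dots,A_{\mathrm{opt}}$ is an optimal solution for $U$.

**Theorem 5.1.** *For every monotone test, $\mathrm{opt}(R)\le2\,\mathrm{opt}/k+q(1+\log_2n)$.*

**Proof.** For each object $u$ whose rank is a power of two, consider the equation $\sum_j\lambda_jA_j[u]=2\,\mathrm{rk}(u)/k$. There are at most $q(1+\log_2n)$ equations, and $\lambda_j=2/k$ solves them. Take a basic non-negative solution that minimizes $\sum_j\lambda_j$. It has at most one non-zero entry per equation. So taking $\lceil\lambda_j\rceil$ copies of each $A_j$ gives at most the stated number of sets.

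For any $u'\in U$, let $u$ be the object of its list whose rank is the largest power of two not exceeding $\mathrm{rk}(u')$. At $u'$, the profiles of the chosen sets add up to at least $2\,\mathrm{rk}(u)/k>\mathrm{rk}(u')/k\ge R[u']$. Now apply Theorem 3.1. □

**Theorem 5.2.** *Let the test be $\gamma$-mixing, let $\tau\ge1$ be an integer, and let $k\ge2q\tau\gamma^\tau$. Then $\mathrm{opt}(R)\le2\lceil\mathrm{opt}/2^\tau\rceil-1$.*

**Proof.** For fitting sets $A,B$, the function $\lfloor(A[u]+B[u])/\gamma\rfloor$ is a profile, because $\gamma\ge2$. We call its set the *merge* of $A$ and $B$. It fits by (2).

Put $g=\lceil\mathrm{opt}/2^\tau\rceil$. Add empty sets to the optimal solution so that it splits into $g$ groups of $2^\tau$ sets, and merge each group pairwise in $\tau$ rounds. A set obtained after $i$ rounds has profile at least $\gamma^{-i}\sum_jA_j[u]-i$, where the sum is over its $2^i$ constituents. This follows by induction, since $2(i-1)/\gamma+1\le i$. So the $g$ resulting sets satisfy

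$$C_1[u]+\dots+C_g[u]\ge\frac{\mathrm{rk}(u)}{\gamma^\tau}-\tau g.$$

If $\mathrm{rk}(u)\ge\omega:=2\tau\gamma^\tau g$, the right-hand side is at least $\mathrm{rk}(u)/(2\gamma^\tau)\ge \mathrm{rk}(u)/k$. By Theorem 3.1, the objects of $R$ of rank at least $\omega$ can be packed into $g$ bins.

Each list contains fewer than $\omega/k\le g/q$ further objects of $R$. Altogether these are at most $g-1$ objects, and we give each its own bin. □

We can now state the main result.

**Theorem 5.3.** *For a monotone test on $q$ given lists and an integer $k\ge2$, MonotonePacking uses $n^{O(qk)}$ tests and deterministic time $n^{O(qk\log k)}$. It returns a solution $P$ for $U$ with the following properties.*

(a) $|P|\le2\,\mathrm{opt}$.

(b) $|P|\le(1+4/k)\,\mathrm{opt}+2q(1+\log_2n)$.

(c) *If the test is $\gamma$-mixing and $k\ge2q\tau\gamma^\tau$ for an integer $\tau\ge1$, then $|P|\le\mathrm{opt}+\max\{1,\,6\,\mathrm{opt}/2^\tau\}$.*

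(d) *If the test is $\gamma$-mixing and $k\ge8q\gamma^4$, then $|P|\le\frac32\,\mathrm{opt}$.*

**Proof.** The bounds on tests and time follow from Section 4. Parts (a) and (b) follow from (10) and Theorem 5.1.

For (c), suppose first that $\mathrm{opt}\le2^\tau$. Then $R$ fits by Theorem 5.2, so $|P_2|\le1$. Otherwise, (10) and Theorem 5.2 give

$$|P_2|\le4\lceil\mathrm{opt}/2^\tau\rceil-2\le4\,\mathrm{opt}/2^\tau+2\le6\,\mathrm{opt}/2^\tau.$$

For (d), note that $|P_0|=1$ if $\mathrm{opt}=1$. If $\mathrm{opt}\ge2$, part (c) with $\tau=4$ gives $|P|\le\mathrm{opt}+\max\{1,\frac38\mathrm{opt}\}\le\frac32\,\mathrm{opt}$. □

The framework of [6] also allows bins of different costs. Suppose that the test reports a rational cost $c(B)$ for each fitting set. Assume $c(\emptyset)=0$, $c(B)>0$ otherwise, and $c(B)\le c(A)$ whenever $A$ fits and $B\preceq A$.

**Theorem 5.4.** *For such costs and fixed $q$ and $k\ge2$, a solution of at most $2+2/k$ times the least total cost can be computed in time polynomial in $n$ and the encoding length of the reported costs.*

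**Proof.** Apply Theorem 3.2 to the bins of a cheapest solution, and let $C^*$ be the total cost of the resulting skeletons. Then $C^*$ is at most the optimal cost, and $c(S)\le C^*\le n\,c(S)$ for the most expensive skeleton $S$ among them.

Try all $m\le n$ and all $C=(1+\delta)^ic(S)$, where $S$ is a non-empty fitting skeleton and $0\le i\le\lceil\log_{1+\delta}n\rceil$. For each choice, call Select in dimension $d+1$ on the fitting skeletons of cost at most $C$, with cost divided by $C$ as the additional coordinate. If the call does not fail, the estimate in the proof of Theorem 3.3 applies. Two copies of the selected skeletons then yield, by Theorem 3.1 and (4), a solution of cost at most $2(1+2\delta)C$. Return the cheapest solution found.

Some choice has the right $m$ and $C^*\le C\le(1+\delta)C^*$. It satisfies (5), and its solution costs at most $2(1+2\delta)(1+\delta)C^*\le(2+2/k)C^*$. □

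## 6. Optimality of the approximation factors

All instances in this section have a single list. Algorithms may be randomized and may use unlimited time. They have to meet their guarantee with probability at least $\frac12$ on each instance. We use the following standard argument.

**Theorem 6.1.** *Let $\mathit{fits}_0$ be a test that admits no solution with at most $M$ bins. Let $\mathit{fits}_z$, for $z$ in a finite set $Z$, be tests that accept every set accepted by $\mathit{fits}_0$. Assume that each other set is accepted for at most a fraction $\pi$ of all $z$. If an algorithm finds a solution with at most $M$ bins for each $\mathit{fits}_z$ using at most $T$ tests, then $T+M\ge1/(2\pi)$.*

**Proof.** Stop the algorithm if it attempts more than $T$ tests. If it returns a partition into at most $M$ sets, let it test these sets as well. By averaging, we can fix its random choices so that it succeeds for at least half of all $z$. It cannot succeed for $\mathit{fits}_0$. So, for each successful $z$, one of the at most $T+M$ sets tested in the execution with $\mathit{fits}_0$ is judged differently by $\mathit{fits}_z$. Hence $(T+M)\pi\ge\frac12$. □

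To show that 2 is optimal we need a large family of secrets with a separation property. We obtain it by combining Reed–Solomon codes with the lexicographic construction of scrambling orders in [12].

**Theorem 6.2.** *Fix $m\ge2$. For all large $J$ there are a set $Z$ of size $2^{\Omega(J^2/\log J)}$ and $N\le J$ functions $p_1,\dots,p_N:Z\to\{1,\dots,2^J\}$ with the following property. For all $z\in Z$ and $Y\subseteq Z\setminus\{z\}$ with $|Y|\le2m$, some $s$ satisfies $p_s(z)<p_s(y)$ for all $y\in Y$.*

**Proof.** Choose $W\subseteq\{0,1\}^J$ such that on any $2m$ positions every bit pattern occurs in some word of $W$. For $r$ random words this fails with probability at most $(2J)^{2m}(1-4^{-m})^r$, so $|W|=O(\log J)$ is possible.

Put $L=\lfloor J/(2m|W|)\rfloor$. Let $Z$ be the set of the $2^{JL}$ polynomials of degree less than $L$ over the field with $2^J$ elements. Identify the field elements with words of $J$ bits, and fix a set $E$ of $2mL$ of them. For $(e,w)\in E\times W$, let $p_{e,w}(z)$ be one plus the number with binary representation $z(e)\text{ xor }w$. These are at most $J$ functions.

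Each $y\in Y$ agrees with $z$ in fewer than $L$ points. So some $e\in E$ has $y(e)\ne z(e)$ for all $y\in Y$. For each $y$, take the most significant position in which $y(e)$ and $z(e)$ differ. Choose $w\in W$ that agrees with $z(e)$ in all these positions. Then $p_{e,w}(z)<p_{e,w}(y)$ for all $y\in Y$. □

The next construction keeps its parts apart by rapidly growing numbers of objects, a device also used in [1,6].

**Theorem 6.3.** *Fix $m\ge2$. An algorithm that uses at most $2m-1$ bins for all monotone tests with $\mathrm{opt}\le m$ needs $n^{\Omega(\log n/\log\log n)}$ tests for infinitely many $n$.*

**Proof.** Take $Z$ and $p_1,\dots,p_N$ from Theorem 6.2. The list consists of consecutive *regions* $a=1,\dots,m$. Region $a$ consists of consecutive *segments* $s=1,\dots,N$. Its segment $s$ consists of $2^J$ consecutive *blocks* of

$$\beta_{a,s}=(4m)^s(n_a+1)$$

objects each, where $n_a$ is the number of objects before region $a$. Then $2^J\le n\le(1+2^{J+1}(4m)^J)^m$, so $\log n=\Theta(J)$. Summing a geometric series gives

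$$n_a+1+\sum_{s'<s}\beta_{a,s'}<\frac{\beta_{a,s}}{2m}. \tag{11}$$

A secret $z\in Z$ *marks* block number $p_s(z)$ in segment $s$ of each region. Let $G_a(z)$ consist of the unmarked blocks of region $a$ and the marked blocks of region $a-1$, where region 0 means region $m$. The sets $G_1(z),\dots,G_m(z)$ partition $U$.

Let $\mathit{fits}_0$ accept $B$ if $|B|\le1$, or if there are a *type* $a$ and two distinct *witnesses* $y,y'\in Z$ with $B\preceq G_a(y)$ and $B\preceq G_a(y')$. Let $\mathit{fits}_z$ accept in addition every $B$ with $B\preceq G_a(z)$ for some $a$. All these tests are monotone, and $\mathit{fits}_z$ has $\mathrm{opt}\le m$. A set rejected by $\mathit{fits}_0$ is accepted for at most $m$ secrets, at most one per type.

We claim that $\mathit{fits}_0$ admits no solution with at most $2m-1$ bins. Suppose it does, and fix a type and two witnesses for each bin with more than one object. Some type $a$ is used by at most one bin. Call this bin $B^*$ and let $z$ be one of its witnesses. If there is no such bin, let $B^*=\emptyset$ and let $z$ be arbitrary.

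For each bin of another type choose a witness different from $z$, and let $Y$ be the set of chosen witnesses. Take $s$ from Theorem 6.2. Let $u$ be the last object of the block marked by $z$ in segment $s$ of region $a$. Since $G_a(z)$ misses this block,

$$B^*[u]\le \mathrm{rk}(u)-\beta_{a,s}.$$

Now let $B$ be a bin of type $b\ne a$ with chosen witness $y$. Within region $a$, the set $G_b(y)$ contains at most the blocks marked by $y$. In segment $s$ that block comes after $u$. Hence $B[u]\le n_a+\sum_{s'<s}\beta_{a,s'}$.

By (11), every bin other than $B^*$, including the singletons, has $B[u]<\beta_{a,s}/(2m)$. So the profiles of all bins add up to less than $\mathrm{rk}(u)$ at $u$. This is impossible for a partition of $U$, which proves the claim.

Theorem 6.1 with $M=2m-1$ and $\pi=m/|Z|$ completes the proof. □

Our last theorem shows that the factor in Theorem 5.3(d) is optimal for $\gamma\ge4$. It also shows that, for fixed $q$, the exponent in the number of tests for Theorem 5.3(b) is optimal up to a constant factor.

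**Theorem 6.4.** *The following bounds hold for infinitely many $n$, even for 4-mixing tests.*

(a) *An absolute approximation factor below $\frac32$ needs $2^{\Omega(\sqrt n)}$ tests.*

(b) *For every sufficiently small $\varepsilon>0$, guaranteeing at most $(1+\varepsilon)\,\mathrm{opt}+n^{1/3}$ bins needs $n^{\Omega(1/\varepsilon)}$ tests.*

**Proof.** Let $\kappa\ge3$ and $d\ge1$ be integers, and let $m\ge2$ be even. Put $t_1=1$ and $t_{s+1}=\lceil t_s(\kappa+1)/(\kappa-1)\rceil$. From $t_{s+1}+\kappa/3\le(1+3/\kappa)(t_s+\kappa/3)$ we get $t_d\le\kappa\exp(3d/\kappa)$. The list has $n=m\kappa t_d$ objects, and $u_s$ is the object of rank $m\kappa t_s$ for $1\le s\le d$.

Call $B$ *bounded* if $B[u_s]\le(\kappa+1)t_s$ for all $s$, and put

$$H(B)=\{s: B[u_s]>(\kappa-1)t_s\}.$$

Let $\mathit{fits}_0$ accept the bounded sets with $|H(B)|\le d/4$. For $z\subseteq\{1,\dots,d\}$, let $\mathit{fits}_z$ accept in addition the bounded sets with $H(B)\subseteq z$ or $H(B)\cap z=\emptyset$. These tests are monotone. They are 4-mixing because $(\kappa+1)/2\le\kappa-1$. A set rejected by $\mathit{fits}_0$ is accepted for at most a fraction $2^{1-d/4}$ of all $z$.

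The test $\mathit{fits}_z$ has $\mathrm{opt}\le m$. To see this, prescribe for $m/2$ bins the values $B[u_s]=(\kappa+1)t_s$ for $s\in z$ and $B[u_s]=(\kappa-1)t_s$ for $s\notin z$. For the other $m/2$ bins prescribe the opposite. Both sequences are non-decreasing in $s$, and the $m$ values at $u_s$ add up to $\mathrm{rk}(u_s)$. So the objects up to $u_1$, and those between consecutive $u_s$, can be dealt out accordingly.

In a solution for $\mathit{fits}_0$ with $M'$ bins, some $s$ belongs to $H(B)$ for at most $M'/4$ bins. Hence $m\kappa t_s\le M'(\kappa-\frac12)t_s$, and so $M'>(1+\frac1{2\kappa})m$. By Theorem 6.1, finding a solution with at most $(1+\frac1{2\kappa})m$ bins for each $\mathit{fits}_z$ takes at least $2^{d/4-2}-2m$ tests.

For (a), choose $m=2$ and $d=\kappa$, and let $\kappa$ grow. Then $n=O(\kappa^2)$, and a factor below $\frac32$ forces at most two bins.

For (b), choose $\kappa=\lfloor1/(4\varepsilon)\rfloor$ and $m=2\kappa t_d$, so that $n=m^2/2$. For large $d$ we have $n^{1/3}\le m/(4\kappa)$, so the guarantee gives at most $(1+\frac1{2\kappa})m$ bins. For large $d$ we also have $\ln n\le7d/\kappa$, so that $2^{d/4}\ge n^{\kappa/41}$. □

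## 7. Concluding remarks

For objects given in a fixed number of sorted lists, we have determined what remains of the factor $\frac32$ when the weights are replaced by a black-box test. Monotonicity alone gives exactly 2. The mixing condition with a fixed constant restores $\frac32$ and yields an asymptotic scheme with additive term 1.

The bins we return pass the given test itself. For random sizes this distinguishes our result from the scheme of [9], which allows arbitrary distributions but relaxes both the capacity and the overflow probability. We need stochastically ordered sizes and a way of evaluating the test. We then obtain the factor 2 for every overflow probability $p$, and the factor $\frac32$ for every fixed $0<p\le\frac12$.

The price of this generality is a polynomial of very high degree. For classical bin packing our algorithm is no substitute for the linear one of [2]. We do not know whether the factor $\frac32$ can be reached in linear time for 2-mixing tests on a sorted list, nor whether the order has to be given for such tests.

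Finally, Berghammer and Reuter argue that auxiliary variables simplify proofs of approximation factors. In Section 4 they also save running time. The errors $z$ and the true sums $x$ can take too many values to be part of the table index. They are needed only in the proof of Theorem 4.2 and along the single execution of the loop of Select, and the maximum in (7) makes one table valid for both uses.
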